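\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\oracle}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\TV}{\mathrm{TV}}

\title{An Elementary Analysis of Logconcave Sampling\\ with a Restricted Gaussian Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the proximal reduction theorem of Lee, Shen, and Tian: for $\eta\le\frac1\mu$, a $\mu$-strongly logconcave density on $\R^d$ can be sampled to total variation distance $\eps$ with $O(\frac{1}{\eta\mu}\log\frac{d}{\eta\mu\eps})$ calls to a restricted Gaussian oracle of step size $\eta$. The proof uses no functional inequality, optimal transport, or diffusion, and it applies to non-smooth densities directly. Its main step is to condition two independent oracle outputs on their midpoint. By the parallelogram law, this reproduces the same problem with half the variance. Repeating the step removes the dimension from a crude second moment bound and leaves the sharp contraction rate. The same tools give a short proof of the composite sampling theorem of that paper.
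\end{abstract}

\section{Introduction}

Many high-accuracy algorithms for logconcave sampling share an outer loop, now called the \emph{proximal sampler}: add Gaussian noise to the current point, then draw a new point from the posterior given the noisy one. The main theorem of Lee, Shen, and Tian \cite{LST21} says that, for a strongly logconcave target, the number of rounds needed depends only logarithmically on the dimension. Sampling the target is thereby reduced to sampling heavily regularized versions of it.

The corresponding fact in optimization, that the proximal map of a strongly convex function is a contraction, has a two-line proof. The proofs we know of the sampling statement all rest on a substantial theory: functional inequalities, calculus in Wasserstein space, or stochastic differential equations. We show that one change of scale in an integral and the parallelogram law are enough.

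\subsection{Our results}

We start with the oracle model of \cite{LST21}, and a name for the distributions it produces.

\begin{definition}[Restricted Gaussians]
For a convex function $\phi$ on $\R^d$, a center $a\in\R^d$, and $\tau>0$, write $\N_\phi(a,\tau)$ for the probability distribution with density proportional to
\[\exp\Big(-\phi(x)-\frac{1}{2\tau}\|x-a\|^2\Big).\]
An \emph{$\eta$-restricted Gaussian oracle} ($\eta$-RGO) for $\phi$ answers a query $\oracle(\tau,a)$ with $\tau\le\eta$ by a fresh sample from $\N_\phi(a,\tau)$.
\end{definition}

\begin{algorithm}[ht]
\caption{The proximal sampler (\texttt{AlternateSample} in \cite{LST21})}\label{alg:prox}
\begin{algorithmic}[1]
\State $x_0\gets x^*$, the minimizer of the potential $V$
\For{$k=1,\dots,T$}
\State Draw $y_k\sim\N(x_{k-1},\eta I)$
\State Draw $x_k\sim\N_V(y_k,\eta)$
\EndFor
\State \Return $x_T$
\end{algorithmic}
\end{algorithm}

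\paragraph{Proximal reduction framework.} Our main contribution is a new proof of the following statement, which is \cite[Theorem 1]{LST21} with explicit constants.

\begin{theorem}\label{thm:main}
Suppose $V$ is $\mu$-strongly convex on $\R^d$, and $\pi$ has density proportional to $e^{-V}$. Algorithm~\ref{alg:prox} calls an $\eta$-RGO for $V$ once per iteration, and for all $\eta>0$ and $T\ge1$,
\[\|\Law(x_T)-\pi\|_{\TV}\le\sqrt{\frac{d}{\eta\mu}}\,(1+\eta\mu)^{-(T-1)}.\]
In particular, if $\eta\le\frac1\mu$ and $\eps\in(0,1)$, the distance is at most $\eps$ after
\[T=1+\Big\lceil\frac{1}{\eta\mu}\log\frac{d}{\eta\mu\eps^2}\Big\rceil=\Theta\Big(\frac{1}{\eta\mu}\log\frac{d}{\eta\mu\eps}\Big)\]
iterations.
\end{theorem}

The potential $V$ need not be differentiable, and it may take the value $+\infty$.

\paragraph{Composite densities.} As an application, we reprove the composite sampling result of \cite{LST21}, which there requires a separate conductance analysis and three appendices.

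\begin{theorem}\label{thm:comp}
Suppose $f$ is $L$-smooth and $\mu$-strongly convex, $g$ is convex, and the minimizer of $f+g$ is known. Let $\eta\le\frac{1}{8Ld}$ and $\eps\in(0,1)$. The density proportional to $e^{-f-g}$ can be sampled to total variation distance $\eps$ with an expected $O(\frac{1}{\eta\mu}\log\frac d\eps)$ evaluations of $(f,\nabla f)$ and calls to an $\eta$-RGO for $g$.
\end{theorem}

Write $\kappa=L/\mu$. Theorem~\ref{thm:comp} contains \cite[Theorem 2]{LST21}, which assumes $\eta\le(32L\kappa d\log\frac\kappa\eps)^{-1}$. At $\eta=\frac1{8Ld}$ the cost is $O(\kappa d\log\frac d\eps)$, which also gives the query bounds of Corollaries 1 and 2 there. We do not revisit the base sampler for finite sums \cite[Theorem 3]{LST21}, which is independent of the reduction.

\subsection{Previous work}

\paragraph{Analyses of the proximal sampler.} The difficulty in Theorem~\ref{thm:main} is to show that the oracle step contracts distances with no loss in the dimension. This is our Lemma~\ref{lem:contract}. Its statement is known, and what we contribute is its proof.

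The argument of \cite{LST21}, whose corrected form its authors credit to a suggestion of Chewi, derives the contraction from the log-Sobolev and Talagrand inequalities for strongly logconcave measures. It then passes through KL divergence and Pinsker's inequality. Wainwright \cite[Lemma 8]{Wai25} obtains a contraction of the same type from the Talagrand and Brascamp--Lieb inequalities. Chen, Chewi, Salim, and Wibisono \cite{CCSW22} reprove the contraction by Wasserstein subdifferential calculus. They also prove convergence under functional inequalities alone, using the heat flow and its time reversal. Chen and Eldan \cite{CE22} analyze the chain by stochastic localization.

The most direct earlier route we know is to drive two Langevin diffusions with the same Brownian motion. Khudiakova, Maas, and Pedrotti \cite[Proposition 1.1]{KMP24} prove in this way a $W_\infty$ bound that implies Lemma~\ref{lem:contract}. The computation is short, but it needs the existence of the diffusions, their convergence to equilibrium, and an approximation argument for non-smooth potentials. Our proof replaces all of these by a single conditional density.

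\paragraph{Related techniques.} Passing from two independent variables to their sum and difference is a classical way to prove sharp Gaussian inequalities. It appears in the work of Lieb \cite{Lie90} and Carlen \cite{Car91}, and in Ball's inequality for Brascamp--Lieb constants (see \cite{BCCT08}). For a recent argument of this kind for logconcave functions, based on self-convolution and the central limit theorem, see \cite{MNT26}. We iterate the conditional laws given the sum, and need no information about the law of the sum. Splitting a measure into ever more concentrated pieces is also the idea of stochastic localization, which Klartag and Lehec \cite{KL25} use to couple exponential tilts. We are not aware of an earlier proof of Lemma~\ref{lem:contract} by midpoint conditioning.

The other ingredients are standard. Lemma~\ref{lem:moment} is the usual integration by parts bound on a second moment (compare \cite{DM19}), written as a dilation to avoid differentiating the potential. Tracking Lipschitz constants along a chain is the dual form of Wasserstein contraction \cite{Oll09}. Spending one noisy step to reach total variation is one-shot coupling \cite{RR02}.

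\paragraph{Composite densities.} Theorem~\ref{thm:comp} is included for its short proof, and is not the best known bound. Liu and Chewi \cite{LC26} achieve $\widetilde O(\kappa\sqrt d)$ queries. Like them, we run Algorithm~\ref{alg:prox} on $f+g$ and form proposals by linearizing $f$. In place of their Metropolis step we use rejection sampling and update the proposal after each rejection, an idea that goes back to Gilks and Wild \cite{GW92}. We also use the reflection argument for contracting chains with Gaussian noise, as in \cite{DM19}.

\subsection{Technical overview}

Take independent $X\sim\N_\phi(a,\tau)$ and $X'\sim\N_\phi(a',\tau)$. We want $\E u(X)-\E u(X')\le\|a-a'\|$ for every $1$-Lipschitz $u$. Bounding the left side by $\E\|X-X'\|$ proves this up to an error of order $\sqrt{\tau d}$. That is far too large for our purpose, but it vanishes as $\tau\to0$.

Now reveal the midpoint of $X$ and $X'$. Each point determines the other, so each is subject to both Gaussian factors. The two conditional laws are again restricted Gaussians with a common convex function, and their centers are still $\|a-a'\|$ apart. However, $\tau$ has become $\tau/2$. The worst case at $\tau$ is therefore no worse than the worst case at $\tau/2$, and we may send $\tau$ to zero before applying the crude bound.

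\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and records two calculus facts. Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:comp}, which is not needed for Theorem~\ref{thm:main}, proves Theorem~\ref{thm:comp}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\paragraph{General notation.} The norm $\|\cdot\|$ is Euclidean, $\Lip(u)$ is the Lipschitz constant of $u$, and $\|\nu-\pi\|_{\TV}=\sup_A|\nu(A)-\pi(A)|$. Logarithms in asymptotic bounds, and in the step size quoted from \cite{LST21}, are read as being at least $1$.

\paragraph{Functions.} Convex functions take values in $\R\cup\{+\infty\}$, are lower semicontinuous, and are finite on a set of positive volume. This includes every real-valued convex function. Such a $\phi$ has an affine lower bound, so $\N_\phi(a,\tau)$ is well defined and has all moments. We call $V$ \emph{$\mu$-strongly convex} if $V-\frac\mu2\|\cdot\|^2$ is convex, and we call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz.

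\subsection{Technical facts}

\begin{fact}\label{fact:gauss}
For bounded measurable $u$, let $Hu(x)=\E\,u(x+\sqrt\eta\,\xi)$ with $\xi\sim\N(0,I)$. Then $\Lip(Hu)\le\Lip(u)$. If $0\le u\le1$, then also $\Lip(Hu)\le\eta^{-1/2}$.
\end{fact}
\begin{proof}
The first claim holds because $Hu$ is an average of translates of $u$. For the second, differentiating the Gaussian density gives $\langle\nabla Hu(x),\theta\rangle=\eta^{-1/2}\,\E[u(x+\sqrt\eta\,\xi)\langle\xi,\theta\rangle]\le\eta^{-1/2}$ for every unit vector $\theta$.
\end{proof}

\begin{fact}\label{fact:min}
If $V$ is $\mu$-strongly convex and minimized at $0$, then $\phi=V-\frac\mu2\|\cdot\|^2$ is minimized at $0$.
\end{fact}
\begin{proof}
For $t\in(0,1)$, we have $0\le V(tx)-V(0)\le t(\phi(x)-\phi(0))+\frac\mu2t^2\|x\|^2$. Divide by $t$ and let $t\to0$.
\end{proof}

\section{Proximal reduction framework}\label{sec:main}

We first prove the crude bound.

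\begin{lemma}[Second moment]\label{lem:moment}
If $\phi$ is convex and minimized at $0$, and $Z\sim\N_\phi(c,\tau)$, then
\[\E\|Z\|^2+\E\|Z-c\|^2\le\|c\|^2+2\tau d.\]
\end{lemma}
\begin{proof}
Since $\phi$ is nondecreasing along rays from $0$, the function
\[J(t)=\int e^{-\phi(z/t)-\|z-c\|^2/(2\tau)}\,dz=t^d\int e^{-\phi(z)-\|tz-c\|^2/(2\tau)}\,dz\]
is nondecreasing in $t>0$. As $e^{-\phi}$ is bounded, we may differentiate under the second integral. This gives $0\le J'(1)/J(1)=d-\frac1\tau\E\langle Z,Z-c\rangle$. Finally, $2\langle Z,Z-c\rangle=\|Z\|^2+\|Z-c\|^2-\|c\|^2$.
\end{proof}

Conditioning on midpoints turns this into a bound that does not involve $d$.

\begin{lemma}[Restricted Gaussians are nonexpansive]\label{lem:contract}
Let $\phi$ be convex, $X\sim\N_\phi(a,\tau)$, and $X'\sim\N_\phi(a',\tau)$. Then every $1$-Lipschitz $u$ satisfies
\[\E u(X)-\E u(X')\le\|a-a'\|.\]
\end{lemma}
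\begin{proof}
Fix $r\ge0$. Let $\Delta(\tau)$ be the supremum of $\E u(X)-\E u(X')$ over all convex $\phi$, all $1$-Lipschitz $u$, and all centers with $\|a-a'\|=r$. We must show $\Delta(\tau)\le r$.

Take $X$ and $X'$ independent, and write
\[X=M+Z,\qquad X'=M-Z,\qquad a=b+c,\qquad a'=b-c,\]
so that $\|c\|=r/2$. By the parallelogram law, the density of $(M,Z)$ at $(m,z)$ is proportional to
\[\exp\Big(-\phi_m(z)-\frac{\|z-c\|^2}{\tau}-\frac{\|m-b\|^2}{\tau}\Big),\qquad\text{where }\phi_m(z)=\phi(m+z)+\phi(m-z).\]
The function $\phi_m$ is convex and even, and it is finite on a set of positive volume wherever $M$ has positive density. Hence, conditionally on $M=m$,
\begin{equation}\label{eq:half}
Z\sim\N_{\phi_m}(c,\tau/2)\qquad\text{and}\qquad -Z\sim\N_{\phi_m}(-c,\tau/2).
\end{equation}
The quantity $\E u(X)-\E u(X')$ is an average over $m$ of
\[\delta(m)=\E[u(m+Z)\mid M=m]-\E[u(m-Z)\mid M=m],\]
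which we bound in two ways.

First, the centers $\pm c$ in \eqref{eq:half} are at distance $r$, and $u(m+\cdot)$ is $1$-Lipschitz. So $\delta(m)\le\Delta(\tau/2)$ by the definition of $\Delta$.

Second, $\phi_m$ is minimized at $0$, being convex and even. So Lemma~\ref{lem:moment} gives
\[\delta(m)\le2\,\E\big[\|Z\|\bigm|M=m\big]\le2\sqrt{\|c\|^2+\tau d}=\sqrt{r^2+4\tau d}.\]

Thus $\Delta(\tau)\le\Delta(\tau/2)$ and $\Delta(\tau)\le\sqrt{r^2+4\tau d}$ for every $\tau>0$. Applying the first inequality $n$ times and then the second,
\[\Delta(\tau)\le\Delta(2^{-n}\tau)\le\sqrt{r^2+4\cdot2^{-n}\tau d}\;\longrightarrow\;r\qquad\text{as }n\to\infty.\qedhere\]
\end{proof}

It remains to follow a Lipschitz constant through the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translate so that $x^*=0$, and set $\phi=V-\frac\mu2\|\cdot\|^2$ and $\rho=\frac1{1+\eta\mu}$. Let $X\sim\pi=\N_\phi(0,\frac1\mu)$. By Fact~\ref{fact:min} and Lemma~\ref{lem:moment} with $c=0$,
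\begin{equation}\label{eq:start}
\E\|X-x^*\|^2\le\frac d\mu.
\end{equation}
Let $Ru(y)$ be the mean of $u$ under $\N_V(y,\eta)$. One iteration of Algorithm~\ref{alg:prox} has transition operator $P=HR$. It preserves $\pi$, because $\N_V(y,\eta)$ is the law of $X$ given $X+\sqrt\eta\,\xi=y$, for an independent $\xi\sim\N(0,I)$. Completing the square shows that
\begin{equation}\label{eq:square}
\N_V(y,\eta)=\N_\phi(\rho y,\rho\eta),
\end{equation}
so $\Lip(Ru)\le\rho\Lip(u)$ by Lemma~\ref{lem:contract}.

Let $A$ be a Borel set. By Fact~\ref{fact:gauss}, $\Lip(P\mathbf 1_A)\le\eta^{-1/2}$, and each further application of $P$ multiplies the Lipschitz constant by at most $\rho$. Therefore
\[|\Pr[x_T\in A]-\pi(A)|=\big|P^T\mathbf 1_A(x^*)-\E\,P^T\mathbf 1_A(X)\big|\le\frac{\rho^{T-1}}{\sqrt\eta}\,\E\|X-x^*\|\le\rho^{T-1}\sqrt{\frac d{\eta\mu}}.\]
When $\eta\mu\le1$ we have $\rho\le e^{-\eta\mu/2}$, which gives the stated value of $T$.
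\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:contract} also works with $\Delta(\tau)$ defined as the supremum of $W_2(\Law(X),\Law(X'))$, since $W_2^2$ is translation invariant and convex under mixtures. With \eqref{eq:square}, this recovers the $W_2$ contraction of \cite[Lemma 2]{LST21} with the same factor $\rho$.
\end{remark}

\section{Composite logconcave sampling}\label{sec:comp}

To prove Theorem~\ref{thm:comp}, we run Algorithm~\ref{alg:prox} on $V=f+g$. We first remove $\eta\mu$ from the logarithm in Theorem~\ref{thm:main}, which matters because $\eta$ may be arbitrarily small. We then implement Line 4 exactly, using the oracle for $g$.

\subsection{Mixing with small steps}

The proof of Theorem~\ref{thm:main} used the smoothing effect of only one Gaussian step. Here we use all of them.

\begin{lemma}\label{lem:small}
In the setting of Theorem~\ref{thm:main}, if $\eta\le\frac1\mu$ and $T\ge\frac1{\eta\mu}\log(1+\frac d{\eps^2})$, then $\|\Law(x_T)-\pi\|_{\TV}\le\eps$.
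\end{lemma}
\begin{proof}
For $s\ge0$, define the odd function $\omega_s(r)=\E\operatorname{sign}(\frac r2+\sqrt s\,\zeta)$, where $\zeta\sim\N(0,1)$. For $s>0$ it is continuous, increasing, concave, and at most $r/(2\sqrt s)$ on $r\ge0$. Let $\mathcal C_s$ be the class of measurable $u:\R^d\to[0,1]$ with $|u(x)-u(x')|\le\omega_s(\|x-x'\|)$ for all $x,x'$. For $s=0$ this condition is automatic.

\emph{The operator $R$ maps $\mathcal C_s$ into $\mathcal C_{s/\rho^2}$ for $s>0$.} Run the proof of Lemma~\ref{lem:contract} with $u$ ranging over $\mathcal C_s$. The first bound on $\delta(m)$ is unchanged, and by Jensen's inequality the second becomes $\omega_s(\sqrt{r^2+4\tau d})$. Hence $\Delta(\tau)\le\omega_s(r)$. Now use \eqref{eq:square} and $\omega_s(\rho r)=\omega_{s/\rho^2}(r)$.

\emph{The operator $H$ maps $\mathcal C_s$ into $\mathcal C_{s+\eta}$ for $s\ge0$.} Choose coordinates in which $x=-x'=\frac r2e_1$. Let $\bar z$ be $z$ with its first coordinate negated, and let $\gamma$ be the density of $\N(x,\eta I)$. Then $\gamma(z)\ge\gamma(\bar z)$ when $z_1>0$, so
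\begin{align*}
Hu(x)-Hu(x')&=\int_{z_1>0}\big(u(z)-u(\bar z)\big)\big(\gamma(z)-\gamma(\bar z)\big)\,dz\\
&\le\int_{z_1>0}\omega_s(2z_1)\big(\gamma(z)-\gamma(\bar z)\big)\,dz=\int_{\R^d}\omega_s(2z_1)\gamma(z)\,dz=\omega_{s+\eta}(r).
\end{align*}

Starting from $R\mathbf 1_A\in\mathcal C_0$, we conclude that $P^T\mathbf 1_A\in\mathcal C_s$ for
\[s=\eta\sum_{k=0}^{T-1}\rho^{-2k}=\frac{(1+\eta\mu)^{2T}-1}{\mu(2+\eta\mu)}\ge\frac{e^{\eta\mu T}-1}{3\mu}\ge\frac d{3\mu\eps^2}.\]
So $\Lip(P^T\mathbf 1_A)\le\eps\sqrt{\mu/d}$, and \eqref{eq:start} finishes the proof as before.
\end{proof}

\subsection{Implementing the oracle for $f+g$}

Let $\oracle$ be an $\eta$-RGO for $g$, and put $B(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. Convexity and smoothness give $0\le B(x,z)\le\frac L2\|x-z\|^2$. Algorithm~\ref{alg:reject} is a rejection sampler that linearizes $f$ at the most recently rejected point.

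\begin{algorithm}[ht]
\caption{$\texttt{Relinearize}(y,z_0)$}\label{alg:reject}
\begin{algorithmic}[1]
\For{$j=0,1,2,\dots$}
\State $z_{j+1}\gets\oracle(\eta,\,y-\eta\nabla f(z_j))$
\State With probability $e^{-B(z_{j+1},z_j)}$, \Return $z_{j+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reject}
Let $\eta\le\frac1{8Ld}$, and let $p$ minimize $V+\frac1{2\eta}\|\cdot-y\|^2$. Algorithm~\ref{alg:reject} returns an exact sample from $\N_V(y,\eta)$, and its number of rounds $N$ satisfies $\E N\le3+4L\|z_0-p\|^2$.
\end{lemma}
\begin{proof}
Given the past, the proposal density at $x$ times the acceptance probability is proportional to $\exp(-V(x)-\frac1{2\eta}\|x-y\|^2)$. So the output has the claimed law in whichever round it is accepted, and it suffices to bound $\E N$.

By first-order optimality of $p$, the convex function $\psi(z)=g(p+z)+\langle\nabla f(p)+\frac{p-y}\eta,z\rangle$ is minimized at $0$. Expanding the square shows that $z_1-p\sim\N_\psi(c,\eta)$ with $c=\eta(\nabla f(p)-\nabla f(z_0))$. Put $r_j=L\|z_j-p\|^2$. Lemma~\ref{lem:moment} gives
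\[\E r_1\le(\eta L)^2r_0+2\eta Ld\le\frac{r_0}{64}+\frac14.\]
The first round rejects with probability at most $\E B(z_1,z_0)\le\frac L2\E\|z_1-z_0\|^2\le r_0+\E r_1$.

We show by induction on $n$ that $\E\min(N,n)\le3+4r_0$ for every $z_0$. The case $n=0$ is trivial. After a rejection the algorithm restarts from $z_1$, so
\[\E\min(N,n+1)\le1+3(r_0+\E r_1)+4\E r_1\le\frac{11}4+\Big(3+\frac7{64}\Big)r_0\le3+4r_0.\]
Letting $n\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

Run Algorithm~\ref{alg:prox} on $V=f+g$ for $T=\lceil\frac1{\eta\mu}\log(1+\frac d{\eps^2})\rceil$ iterations, implementing Line 4 as $x_k\gets\texttt{Relinearize}(y_k,x_{k-1})$. By Lemmas~\ref{lem:small} and~\ref{lem:reject}, the law of the output is within $\eps$ of $\pi$ in total variation.

To bound the cost, translate so that $x_0=x^*=0$. Lemma~\ref{lem:moment} with $\phi=V$ and $c=y_k$ gives
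\[\E\|x_k\|^2+\E\|x_k-y_k\|^2\le\E\|y_k\|^2+2\eta d=\E\|x_{k-1}\|^2+3\eta d.\]
Summing over $k$ yields $\sum_{k=1}^T\E\|x_k-y_k\|^2\le3\eta dT$.

Let $p_k$ minimize the $\frac1\eta$-strongly convex function $V+\frac1{2\eta}\|\cdot-y_k\|^2$. Applying \eqref{eq:start} to this function gives $\E\|x_k-p_k\|^2\le\eta d$. Also $\E\|x_{k-1}-y_k\|^2=\eta d$. Passing from $x_{k-1}$ to $p_k$ through $y_k$ and $x_k$, we obtain
\[\sum_{k=1}^T\E\|x_{k-1}-p_k\|^2\le3(\eta d+3\eta d+\eta d)T=15\eta dT.\]
By Lemma~\ref{lem:reject}, the expected total number of rounds is at most $3T+60\eta LdT\le11T$. Each round calls $\oracle$ once and evaluates $(f,\nabla f)$ at most twice. \qed

\end{document}
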